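\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}

\def\FF{\mathbb F}
\def\II{\mathbb I}
\def\Tr{{\rm Tr}}
\def\Hom{{\rm Hom}}
\def\Hmax{H_{\rm max}}
\def\Hmin{H_{\rm min}}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}

\title{Inequivalence of classical and quantum side information in data compression and error correction: An exponential separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random function can compress every source with classical side information and conditional max-entropy up to about $k$ precisely when it is a lossless condenser. For universal$_2$ functions, the coding theorem is known to remain valid when the side information is quantum. We show that this extension fails in general, by an exponential margin. For every $k$ and every fixed $\varepsilon>0$, we construct an explicit nonlinear random function from ${\rm poly}(k)$ bits to $k+O(1)$ bits which is a lossless condenser with error $\varepsilon$. Yet for a quantum side information of conditional max-entropy $O(\log k)$, all decoders fail with probability at least $1-\varepsilon$. Further, when $\varepsilon\le1/k$ is small and the input length is unrestricted, we find that the quantum conditional entropy which all lossless condensers can handle is $\Theta(\log(1/\varepsilon))$. Up to a constant factor, this is what their collision probability alone guarantees. The construction combines the contextuality of Pauli measurements with an agreement test for tensor products. As applications, we obtain the same separation for nonlinear error correcting codes, and for linear privacy amplification with a prescribed set of phase errors. We also show that lossless condensers need not preserve min-entropy conditioned on a quantum system.
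\end{abstract}

\section{Introduction}

Data compression (DC) with side information is a basic task of information theory. A sender transmits a short hash value of her data $X$, and a receiver recovers $X$ with the help of a correlated system $B$, which may be classical \cite{SW73} or quantum \cite{DW03}. The quantum case also underlies cryptography. Renes \cite{Renes18} and Tsurumaru \cite{Tsurumaru} proved that, for linear functions, it is equivalent to privacy amplification (PA), and Tsurumaru extended the equivalence to error correction (EC) and to random functions. Each coding theorem for linear DC with quantum side information is therefore a security theorem for PA.

This suggests importing codes from classical information theory, and raises the following question.

\begin{quote}
Suppose that a random function compresses all sources with classical side information and conditional entropy up to $k$. How much conditional entropy can it handle when the side information is quantum?
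\end{quote}

The functions in the hypothesis are known as lossless condensers, or lossless expanders \cite{TUZ07,GUV09}. For the standard examples, the universal$_2$ and the almost universal$_2$ functions, the answer is again about $k$ \cite{RR12,Tsurumaru}. One might hope for $\Omega(k)$ in general, or at least for $k^{\Omega(1)}$.

We prove that, for a fixed error probability, the answer can be as small as $O(\log k)$ (Theorem \ref{thm:main}). Our function is explicit and nonlinear. Its input has ${\rm poly}(k)$ bits, and its output length is classically optimal up to an additive constant. A variant has a logarithmic seed. The failure occurs for every value of the seed, with probability close to one, and for a state whose conditional min-, max- and von Neumann entropies coincide.

We then determine what does survive. A lossless condenser with error $\varepsilon$ has collision probability at most $2\varepsilon$, and for this reason alone it handles quantum conditional entropy $\log(1/\varepsilon)-O(1)$. For $\varepsilon\le1/k$ and unrestricted input length, we show that this is optimal up to a constant factor (Corollary \ref{crl:threshold}). More survives if the function has a $d$-bit seed and discards at most $c$ bits: it then handles quantum conditional entropy about $k/(d+c)$ (Theorem \ref{thm:lifting}).

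We give two applications. First, we carry the separation over to EC and to PA. The statement for PA concerns linear functions, with the phase errors restricted to a prescribed set. Second, we show that a lossless condenser can lose $\Omega(k/\log k)$ bits of min-entropy conditioned on a quantum system.

Our results are related to earlier work as follows.

For PA, Gavinsky et al.\ \cite{GKKRW08} found a linear hash function that is secure against classical leakage of order $\sqrt n$ bits and is broken by $\log n$ qubits. The equivalence of Ref.~\cite{Tsurumaru} does not turn this into an answer to our question, because it does not map classical side information to classical side information. In their attack, Eve holds a state proportional to $\sum_i(-1)^{z_i}\ket i$. The corresponding source for DC is a random string of weight one, with no side information at all. Thus their dual code is already bad classically.

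Berta et al.\ \cite{BFS17} studied quantum-proof condensers, and observed that the same example gives a lossy condenser which is not quantum-proof. Ben-Aroya and Ta-Shma \cite{BT12} showed that lossless condensers can be used against quantum side information when $X$ itself is uniform on $2^k$ values. Our result shows that this unconditional hypothesis cannot be replaced by a bound on the conditional entropy. We know of no earlier work giving an unbounded separation for lossless condensers. Watanabe et al.\ \cite{WHMC26} recently found a different cost of universality for classical-quantum channels, in the error exponent of a decoder that does not know the channel. Our decoders know the state, and only the encoder is universal.

The construction uses several known ideas. The quantum part is modelled on the Mermin--Peres square \cite{Mermin90,Peres90}. The classical building block is the condenser of Guruswami et al.\ \cite{GUV09}, in the linear form noted by Cheraghchi \cite{Cheraghchi}. Its role resembles that of smoothness in label cover \cite{Khot02}. The classical analysis adapts the transitivity argument of Raz and Safra \cite{RS97} and the analysis of tensor codes \cite{BS06,Viderman15} to lists of exponential size. The tensor code test is sound against quantum provers when it includes a commutation check \cite{JNVWY21}; our setting has no such check.

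\section{Notation}

\subsection{Sets and random functions}
Logarithms are to base 2. We write $[w]=\{1,\dots,w\}$ and $(a)_+=\max(a,0)$. Vector spaces and tensor products are over $\FF_2$, except for Hilbert spaces and where stated otherwise. All spaces have finite dimension.

A random function is denoted by a capital letter $G$, and its realization by $g$. It is selected by a public uniform seed, independent of all other variables. It is \emph{explicit} if it can be evaluated in time polynomial in its input length. Its \emph{collision probability} is $\max_{x\ne x'}\Pr[G(x)=G(x')]$.

\subsection{States and entropies}
A classical-quantum (cq) state is a normalized state
\begin{equation}
\rho_{XB}=\sum_x\ket x\bra x\otimes\rho^x_B .
\end{equation}
We call $B$ \emph{classical} if all $\rho^x$ commute. With the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, the conditional min- and max-entropies \cite{KRS09} are given by
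\begin{align}
2^{-\Hmin(X|B)}&=\min\{\Tr\,\sigma:\ \rho^x\le\sigma\ \text{for all}\ x\},\\
2^{\Hmax(X|B)}&=\max_{\sigma\ge0,\,\Tr\sigma=1}\Big(\sum_xF(\rho^x,\sigma)\Big)^2.
\label{eq:hmax}
\end{align}
The conditional von Neumann entropy lies between them \cite{TomamichelPhD}.

\section{Algorithms to be considered}

\subsection{Data compression with side information}
\subsubsection{Description of the algorithm}
The sender transmits $y=g(x)$. The receiver measures $B$ with a positive operator valued measure $\{M^{y,x'}\}_{x'}$, which may depend on $g$ and on $\rho_{XB}$, and outputs the result $x'$. We do not require $g$ to be linear, and we denote its output length by $m$.

\subsubsection{Performance index}
As in Ref.~\cite{Tsurumaru}, we use the smallest attainable failure probability,
\begin{equation}
Q^{{\rm DC},g}(\rho_{XB})=1-\max_M\sum_x\Tr\big(\rho^xM^{g(x),x}\big).
\end{equation}

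\subsection{Lossless functions}

\begin{Dfn}[Lossless function]
Let $k,\ell\ge1$ be integers. A random function $G$ on a finite set is $(k,\ell,\varepsilon)$-lossless if every subset $S$ with $|S|\le2^k$ satisfies
\begin{equation}
{\rm E}_G\sum_y\big(|S\cap G^{-1}(y)|-\ell\big)_+\le\varepsilon|S|.
\end{equation}
If $\ell=1$, we call $G$ $(k,\varepsilon)$-lossless.
\end{Dfn}

For $\ell=1$ the condition reads ${\rm E}_G|G(S)|\ge(1-\varepsilon)|S|$. This is the usual definition of a strong lossless condenser for all min-entropies up to $k$. The case $\ell>1$ is needed only in the proofs.

These functions are the universal compressors of the classical theory. This connection is known (see, e.g., Refs.~\cite{Cheraghchi,BZ23}), and we prove the following form of it in Appendix \ref{app:lossless}.

\begin{Lmm}[Coding theorem for classical side information]
\label{lmm:classical}
If $G$ is $(k,\varepsilon)$-lossless, then every cq state with classical $B$ satisfies
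\begin{equation}
{\rm E}_G\,Q^{{\rm DC},G}(\rho_{XB})\le\varepsilon+2^{\Hmax(X|B)-k}.
\label{eq:classical}
\end{equation}
Conversely, if ${\rm E}_G\,Q^{{\rm DC},G}\le\varepsilon$ whenever $B$ is classical and $\Hmax(X|B)\le k$, then $G$ is $(k,\varepsilon)$-lossless.
\end{Lmm}

\section{Main results}

Throughout this section, $k\ge2$ is an integer, $0<\varepsilon\le1/4$, and $C$ denotes an absolute constant.

\subsection{Exponential separation}

\begin{Thm}
\label{thm:main}
Let $m=k+\lceil\log(1/\varepsilon)\rceil+2$. There are an integer $n\le(k/\varepsilon)^C$, an explicit (nonlinear) random function $G:\{0,1\}^n\to\{0,1\}^m$, and a cq state $\rho_{XB}$ with $X$ uniform on $\{0,1\}^n$, such that:
\begin{enumerate}
\item $G$ is $(k,\varepsilon)$-lossless. Hence (\ref{eq:classical}) holds for all sources with classical side information.
\item The entropies of $\rho_{XB}$ satisfy
\[
\Hmin(X|B)=\Hmax(X|B)\le C\log\frac1\varepsilon\,\log\frac k\varepsilon .
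\]
\item $Q^{{\rm DC},g}(\rho_{XB})\ge1-\varepsilon$ for every realization $g$.
\end{enumerate}
For any fixed $\alpha>0$, the same holds with a seed of $O_\alpha(\log(k/\varepsilon))$ bits and output length $m\le(1+\alpha)k+O_\alpha(\log(k/\varepsilon))$.
\end{Thm}

For fixed $\varepsilon$, a universal$_2$ hash value of $O(\log k)$ bits would suffice to decode this state \cite{RR12}. The $k$ bits supplied by $G$ do not suffice, although they do for all classical side information with conditional max-entropy up to $k-O(1)$.

Theorem \ref{thm:main} is a special case of the following statement, which allows a trade-off between the entropy and the input length.

\begin{Thm}[General form]
\label{thm:general}
Let $t\ge1$ be an integer, let $w\ge4$ be a power of two, and put
\begin{equation}
\lambda=t\log(w/2)-\log(16/\varepsilon).
\end{equation}
There are integers $D\le(ktw/\varepsilon)^C$ and $n\le D^{Cw}$, an explicit $(k,\varepsilon)$-lossless function $G$ from $n$ bits to $k+\lceil\log(1/\varepsilon)\rceil+2$ bits, and a cq state with $X$ uniform on $\{0,1\}^n$, such that
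\begin{equation}
\Hmin(X|B)=\Hmax(X|B)=\Delta:=t\log(wD),
\end{equation}
and every realization $g$ satisfies
\begin{align}
1-Q^{{\rm DC},g}(\rho_{XB})&\le2^{-\lambda},\label{eq:success}\\
\Hmax(g(X)|B)&\le\Delta-\lambda.\label{eq:loss}
\end{align}
For any fixed $\alpha>0$, the same holds with a seed of $O_\alpha(t+w\log D)$ bits and output length at most $(1+\alpha)k+O_\alpha(w\log D)$.
\end{Thm}

Theorem \ref{thm:main} follows by taking $w=4$ and $t=\lceil\log(16/\varepsilon^2)\rceil$. Theorem \ref{thm:general} is proved in Appendices \ref{app:construction} and \ref{app:agreement}.

\subsection{Idea of the proof}

We construct $wD$ Pauli measurements on a maximally mixed system $B$. They are arranged in $w$ \emph{directions}, with $D$ measurements in each. The data $X$ consists of the name of a random measurement and its outcome. Given the name, the receiver can read the outcome from $B$, so the conditional entropy is only $\log(wD)$.

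Any $w$ measurements, one from each direction, have a large common part. The seed divides the measurements into such $w$-tuples. The compressor reveals the tuple that contains the name, together with the outcome of the common part. The receiver then has no information about the direction, and is left with $w$ equally likely candidates.

A classical receiver has a set $S$ of at most $2^k$ candidates, and we show that typically at most two of them survive. Indeed, on a small set, agreement on the common part nearly always implies agreement on the whole overlap of two measurements. If three candidates often survived, many outcomes could therefore be glued into one global assignment of values to the Pauli operators. As in the Mermin--Peres square, no such assignment exists.

Taking $t$ copies turns ``$2$ against $w$'' into ``$2^t$ against $w^t$.'' An additional hash value of slightly more than $t$ bits then resolves the classical ambiguity and leaves most of the quantum one.

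\subsection{What remains valid with quantum side information}

\begin{Thm}
\label{thm:lifting}
Let $G$ be $(k,\varepsilon)$-lossless, let $\rho_{XB}$ be any cq state, and put $\Delta=\Hmax(X|B)$. Then
\begin{equation}
{\rm E}_G\,Q^{{\rm DC},G}(\rho_{XB})\le\sqrt{8\varepsilon\,2^\Delta}.
\label{eq:pairwise}
\end{equation}
Suppose further that the seed has $d$ bits and that $|g^{-1}(y)|\le2^c$ for all $g,y$. Then, for every integer $h\ge1$ with $h(d+c)\le k$,
\begin{equation}
{\rm E}_G\,Q^{{\rm DC},G}(\rho_{XB})\le4\sqrt\varepsilon\;2^{\Delta/(2h)}.
\label{eq:lifting}
\end{equation}
\end{Thm}

The proof is in Appendix \ref{app:lifting}. Inequality (\ref{eq:pairwise}) uses only the collision probability, and is a variant of known coding theorems \cite{RR12,Tsurumaru}. Inequality (\ref{eq:lifting}) uses higher moments, in the manner of Arora et al.\ \cite{ABS15}.

By (\ref{eq:lifting}), the failure probability is at most $6\sqrt\varepsilon$ whenever $0<\Delta\le\lfloor k/(d+c)\rfloor$. The divisor $d+c$ cannot be replaced by $(d+c)^{o(1)}$, because Theorem \ref{thm:main} has $d+c\le{\rm poly}(k)$ for fixed $\varepsilon$.

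Without a bound on $d+c$, the simple inequality (\ref{eq:pairwise}) is essentially all that remains at small error.

\begin{Crl}
\label{crl:threshold}
Let $\Delta^*(k,\varepsilon)$ be the supremum of those $\Delta$ for which every $(k,\varepsilon)$-lossless function, of any input length, has ${\rm E}_G\,Q^{{\rm DC},G}\le1/2$ on all cq states with $\Hmax(X|B)\le\Delta$. Then
\begin{equation}
\log(1/\varepsilon)-5\le\Delta^*(k,\varepsilon)\le C\log(k/\varepsilon).
\end{equation}
In particular, $\Delta^*=\Theta(\log(1/\varepsilon))$ for $\varepsilon\le\min(1/k,2^{-6})$.
\end{Crl}
\begin{proof}
The lower bound follows from (\ref{eq:pairwise}). For the upper bound, apply Theorem \ref{thm:general} with $t=1$ and $32/\varepsilon^2\le w<64/\varepsilon^2$.
\end{proof}

For classical side information, the corresponding threshold is at least $k-2$ by (\ref{eq:classical}). The example in this proof has input length $\exp({\rm poly}(k/\varepsilon))$. Theorem \ref{thm:main} has polynomial length, at the price of a factor $\log(1/\varepsilon)$ in the entropy.

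\section{Application 1: Error correction and privacy amplification}

\subsection{Error correction}

A random function $G$ defines a random code. Draw $g$, draw a uniform $x_0\in\{0,1\}^n$, and take the set $g^{-1}(g(x_0))$. With probability at least $1-\varepsilon$, this code has at least $\varepsilon2^{n-m}$ words. Suppose that a uniform codeword is sent through a channel with output $B$. The average error of the best decoder is then ${\rm E}_G\,Q^{{\rm DC},G}(\rho_{XB})$, where $\rho_{XB}$ is the state produced by a uniform input $X\in\{0,1\}^n$. Thus Theorem \ref{thm:main} gives the following.

\begin{Crl}
Fix $0<\varepsilon\le1/4$. For every $k\ge2$ there is a random (nonlinear) code of length $n\le{\rm poly}(k)$, with at least $2^{n-k-O(1)}$ words with probability at least $1-\varepsilon$, such that:
\begin{enumerate}
\item Its average error is at most $2\varepsilon$ on every classical channel with $\Hmax(X|B)\le k-\log(1/\varepsilon)$ for uniform input.
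\item Its average error is at least $1-\varepsilon$ on a cq channel with $\Hmax(X|B)=O(\log k)$ for uniform input.
\end{enumerate}
\end{Crl}

The cq channel here is almost noiseless: its Holevo information is $n-O(\log k)$.

\subsection{Privacy amplification}

We recall the equivalence that we need. Let $g:\{0,1\}^n\to\{0,1\}^m$ be linear and surjective. Let $f$ be its dual, that is, a matrix whose rows form a basis of $\ker g$. Given $\rho_{XB}$, store $X$ in the $x$ basis of $n$ qubits, let $E$ purify the state, and let $Z$ be the result of measuring the qubits in the $z$ basis. Then \cite{Tsurumaru,Renes18,CCYZ12}
\begin{align}
Q^{{\rm PA},f}(\rho_{ZE})&=Q^{{\rm DC},g}(\rho_{XB}),\label{eq:duality}\\
\Hmin(Z|E)&=n-\Hmax(X|B).\label{eq:uncertainty}
\end{align}
Here $Q^{{\rm PA},f}$ is the squared purified distance between $\rho_{f(Z)E}$ and the closest state in which the key is uniform and independent of $E$. In security proofs, $X$ is called the phase error.

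\begin{Crl}
\label{crl:PA}
Fix $0<\varepsilon\le1/4$. For every $k\ge2$ there are $n\le{\rm poly}(k)$, a set ${\cal S}\subset\{0,1\}^n$, and a random linear function $F$ from $n$ bits to $n-k-O(1)$ bits, such that the following hold for states with $X$ supported on ${\cal S}$.
\begin{enumerate}
\item Whenever $B$ is classical,
\[
{\rm E}_F\,Q^{{\rm PA},F}(\rho_{ZE})\le\varepsilon+2^{n-k-\Hmin(Z|E)}.
\]
\item For one state with quantum $B$, we have $\Hmin(Z|E)=n-O(\log k)$ and $Q^{{\rm PA},f}(\rho_{ZE})\ge1-\varepsilon$ for every $f$.
\end{enumerate}
\end{Crl}

The proof is in Appendix \ref{app:linear}. Thus the dual code may correct all phase errors of a given entropy in ${\cal S}$ with classical hints, and the key may still be insecure at an exponentially smaller entropy. We make no claim about phase errors outside ${\cal S}$.

\section{Application 2: Lossless condensers are not quantum-proof}

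A $(k,\varepsilon)$-lossless function preserves, up to statistical distance $\varepsilon$, the entropy of every flat source of entropy at most $k$. This makes it a standard first step in the construction of extractors. The corresponding statement for quantum conditional min-entropy is false.

\begin{Crl}
Fix $0<\varepsilon\le1/4$ and $0\le\varepsilon'<1$. For all large $k$, there are an explicit $(k,\varepsilon)$-lossless function $G$ on ${\rm poly}(k)$ bits and a cq state with $\Hmin(X|B)=\Hmax(X|B)=\Delta\le k$, such that the smooth min-entropy satisfies
\begin{equation}
\Hmin^{\varepsilon'}(G(X)|B,G)\le\Delta-\Omega(k/\log k).
\end{equation}
\end{Crl}
\begin{proof}
Apply Theorem \ref{thm:general} with $w=4$ and $t=\lfloor c_0k/\log k\rfloor$. For a sufficiently small constant $c_0>0$, we have $\Delta\le k$ and $\lambda=\Omega(k/\log k)$. Since $2^{\Hmax(G(X)|B,G)}$ is the average of $2^{\Hmax(g(X)|B)}$, (\ref{eq:loss}) also bounds $\Hmax(G(X)|B,G)$. It remains to use $\Hmin^{\varepsilon'}\le\Hmax-\log(1-\varepsilon'^2)$. Both facts are in Ref.~\cite{TomamichelPhD}.
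\end{proof}

\section{Summary and outlook}

We have shown that a coding theorem for all classical side information of conditional entropy $k$ does not imply one for quantum side information of conditional entropy $O(\log k)$. For error $\varepsilon\le1/k$ and unrestricted input length, the guarantee that follows from the collision probability is optimal up to a constant factor.

Three questions remain open. The first is whether an exponential separation is possible for a linear function that is lossless on the whole of $\{0,1\}^n$. By (\ref{eq:duality}), this would remove the set ${\cal S}$ from Corollary \ref{crl:PA}. The second is whether $\Delta^*(k,\varepsilon)$ stays bounded as $k\to\infty$ with $\varepsilon$ fixed. The third is whether the input length in Theorem \ref{thm:main} can be reduced to $O(k)$.

\appendices

\section{Properties of lossless functions}
\label{app:lossless}

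\begin{Lmm}
\label{lmm:list}
$G$ is $(k,\ell,\varepsilon)$-lossless if and only if, for every $X$ taking at most $2^k$ values, some decoder maps $(G,G(X))$ to a list of at most $\ell$ values which contains $X$ with probability at least $1-\varepsilon$.
\end{Lmm}
\begin{proof}
The best decoder lists the $\ell$ most probable elements of $g^{-1}(y)$. With $S_\theta=\{x:\Pr[X=x]>\theta\}$, its failure probability is
\[
\int_0^1{\rm E}_G\sum_y\big(|S_\theta\cap G^{-1}(y)|-\ell\big)_+\,d\theta .
\]
Since $\int_0^1|S_\theta|\,d\theta=1$, one implication follows. For the other, take $X$ uniform on $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:classical}]
Let $p(x,b)$ be the joint distribution, and put $s_b=\sum_x\sqrt{p(x,b)}$. Taking $\sigma$ diagonal with entries proportional to $s_b^2$ in (\ref{eq:hmax}) gives $\sum_bs_b^2\le2^{\Hmax(X|B)}$. For fixed $b$, the $j$-th largest $p(x,b)$ is at most $s_b^2/j^2$. So the values beyond the largest $2^k$ have total mass at most $2^{-k}s_b^2$. Apply Lemma \ref{lmm:list} to the largest $2^k$ values and sum over $b$ to obtain (\ref{eq:classical}). For the converse, take $X$ uniform on $S$ and $B$ trivial.
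\end{proof}

\begin{Lmm}
\label{lmm:closure}
Let $G$ be $(k,\ell,\varepsilon)$-lossless, and let $H$ be a random function independent of $G$.
\begin{itemize}
\item[(a)] The function $(x_1,\dots,x_t)\mapsto(G(x_1),\dots,G(x_t))$, with one common seed, is $(k,\ell^t,t\varepsilon)$-lossless.
\item[(b)] If $H$ has collision probability at most $\theta$, then $x\mapsto(G(x),H(x))$ is $(k,\varepsilon+\ell\theta)$-lossless, and $H$ itself is $(k,2^k\theta)$-lossless.
\item[(c)] If $\ell=1$ and $H$ is $(k,\varepsilon')$-lossless, then $H\circ G$ is $(k,\varepsilon+\varepsilon')$-lossless.
\item[(d)] If $\ell=1$ and $|S|\le2^k$, then on average at most $2\varepsilon|S|$ elements of $S$ share their image with another element of $S$. In particular, $G$ has collision probability at most $2\varepsilon$.
\end{itemize}
\end{Lmm}
\begin{proof}
(a) We use Lemma \ref{lmm:list}. For each candidate prefix $(x_1,\dots,x_{j-1})$, run the list decoder for the conditional distribution of $X_j$. This produces at most $\ell^t$ candidates. Along the true prefix, each step fails with probability at most $\varepsilon$.

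(b) Select from the list an element with the correct value of $H$. A wrong element has this value with probability at most $\ell\theta$. For the second claim, take $G$ constant and $\ell=2^k$.

(c) We have ${\rm E}\,|H(G(S))|\ge(1-\varepsilon')(1-\varepsilon)|S|$.

(d) Use $j\le2(j-1)$ for $j\ge2$, and then take $|S|=2$.
\end{proof}

We use two known constructions.

\paragraph{Almost universal$_2$ hashing}
For all $\nu$ and $j$, there is an explicit random linear function from $\nu$ bits to $j$ bits with collision probability at most $2^{1-j}$ and a seed of $2e$ bits, where $e=j+\lceil\log\nu\rceil$. Regard the input as a polynomial of degree less than $\nu$, evaluate it at a random point of $\FF_{2^e}$, multiply by a random field element, and keep $j$ bits.

\paragraph{The condenser of Guruswami, Umans and Vadhan}
Let $E$ be an irreducible polynomial of degree $\nu$ over $\FF_D$. For a polynomial $f$ of degree less than $\nu$ and a uniform seed $i\in\FF_D$, output
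\begin{equation}
\big((f^{2^j}\bmod E)(i)\big)_{j=0}^{k-1}.
\label{eq:GUV}
\end{equation}
This function is $(k,\nu k/D)$-lossless (Ref.~\cite{GUV09}, Theorem 3.3, with $h=2$). It is $\FF_2$-linear if $D$ is a power of two. The same paper (Theorem 3.5) also gives, for fixed $\alpha>0$, an explicit $(k,\varepsilon)$-lossless function on $\nu$ bits with seed length $d=O_\alpha(\log(\nu k/\varepsilon))$ and output length at most $(1+\alpha)k+O(d)$.

\section{Proof of Theorem \ref{thm:general}}
\label{app:construction}

Put
\begin{equation}
\delta=\Big(\frac{\varepsilon}{56\,t\,w^3}\Big)^3,
\label{eq:delta}
\end{equation}
and let $D$ be the smallest power of $4$ with $\sqrt D\ge4k^3/\delta$.

\subsection{A lossless family of isotropic subspaces}

\begin{Lmm}
\label{lmm:subspaces}
One can construct, in time ${\rm poly}(D)$, a space $W$ of dimension $N\le{\rm poly}(D)$, subspaces $R_i\subset W$ $(i\in\FF_D)$ of a common dimension $r$, a bilinear form $b$ on $W$, and a vector $\zeta\in W$, such that:
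\begin{itemize}
\item[(a)] For every space $U$, the restriction $\Hom(W,U)\to\Hom(R_i,U)$, with $i$ uniform, is $(k,\delta)$-lossless.
\item[(b)] For every set of more than $2\delta D$ indices $i$, the corresponding $R_i$ span $W$.
\item[(c)] The form $b$ vanishes on $R_i\times R_i$ for every $i$.
\item[(d)] $b(\zeta,v)=b(v,\zeta)$ for all $v\in W$, and $b(\zeta,\zeta)=1$.
\end{itemize}
\end{Lmm}

\begin{proof}
\emph{The subspaces.}
Use (\ref{eq:GUV}) with $\nu=2k\sqrt D$. Its error is at most $\delta/(2k)$. Let $W_0$ be the $\FF_2$-dual of its input space, of dimension $N_0=\nu\log D$. For seed $i$, its output bits are $r_0=k\log D$ elements of $W_0$. Let $R_i^0$ be a subspace of dimension $r_0$ that contains them. Then the restriction $\Hom(W_0,\FF_2)\to\Hom(R_i^0,\FF_2)$ is $(k,\delta/(2k))$-lossless. By Lemma \ref{lmm:closure}(a), the restriction of maps with values in $\FF_2^{2k}$ is $(k,\delta)$-lossless.

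Now let $S\subset\Hom(W_0,U)$ with $|S|\le2^k$. For a random linear $\pi:U\to\FF_2^{2k}$, two distinct $x,x'\in S$ have $\pi\circ x=\pi\circ x'$ with probability at most $2^{-2k}$. Hence for some $\pi$ the map $x\mapsto\pi\circ x$ is injective on $S$. The set $S$ has at least as many distinct restrictions to $R_i^0$ as $\pi\circ S$ has. So (a) holds for $W_0$ and the $R_i^0$.

Let $W=W_0^{\oplus N_0}$, viewed as the space of $N_0\times N_0$ matrices. Let $R_i$ consist of the matrices whose columns all lie in $R_i^0$. Since $\Hom(W,U)=\Hom(W_0,U^{\oplus N_0})$, (a) follows. By Lemma \ref{lmm:closure}(d), a nonzero functional on $W$ vanishes on at most $2\delta D$ of the $R_i$. This proves (b).

\emph{The form.}
Let ${\cal I}$ be the space of $N_0\times N_0$ matrices $A$ with $v^TAv'=0$ for all $i$ and all $v,v'\in R_i^0$. Counting equations gives
\begin{equation}
\dim{\cal I}\ge N_0^2-Dr_0^2=\tfrac34N_0^2.
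\label{eq:dimI}
\end{equation}
Let ${\cal B}$ be the span of the bilinear forms
\[
(P,P')\mapsto\Tr(P^TAP'M)
\]
on $W$, where $A\in{\cal I}$ and $M$ is any matrix. Every form in ${\cal B}$ satisfies (c). Let $\zeta$ be the identity matrix.

Suppose that no $b\in{\cal B}$ satisfies (d). Then the functional $b\mapsto b(\zeta,\zeta)$ vanishes on the common kernel of the functionals $b\mapsto b(\zeta,P)+b(P,\zeta)$, $P\in W$. The latter functionals form a linear space, so the former is one of them. Thus some $P$ satisfies
\[
\Tr(AM)=\Tr(APM)+\Tr(P^TAM)
\]
for all $M$ and all $A\in{\cal I}$. In other words, ${\cal I}$ lies in the eigenspace with eigenvalue $1$ of the map $A\mapsto AP+P^TA$.

Let $m_\mu$ be the algebraic multiplicity of $\mu$ as an eigenvalue of $P$, over the algebraic closure of $\FF_2$. The eigenvalues of the above map are the sums of ordered pairs of eigenvalues of $P$. Hence the eigenvalue $1$ has algebraic multiplicity $\sum_\mu m_\mu m_{\mu+1}$. In characteristic two, the pairs $\{\mu,\mu+1\}$ partition the field. Each pair contributes $2m_\mu m_{\mu+1}\le(m_\mu+m_{\mu+1})^2/2$, so the multiplicity is at most $N_0^2/2$. This contradicts (\ref{eq:dimI}).

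The form $b$ can therefore be found by solving linear equations. The polynomial $E$ can be found deterministically in polynomial time \cite{Shoup90}.
\end{proof}

We write
\begin{equation}
u(v)=b(\zeta,v),\qquad\beta(v,v')=b(v,v')+b(v',v).
\end{equation}
Then $u(\zeta)=1$, the form $\beta$ is symmetric, and $\beta(\zeta,\cdot)=0$. Also $\zeta\notin R_i$ for every $i$, by (c) and (d).

\subsection{The data and the basic compressor}

Let $V=W^{\otimes w}$. For $J\subset[w]$ and $p\in\FF_D^J$, let $L_p\subset V$ be the tensor product whose $a$-th factor is $R_{p_a}$ if $a\in J$, and $W$ otherwise. For $J=\{a\}$ and $p_a=i$, we write $L_{a,i}$. Thus $L_p=\bigcap_{a\in J}L_{a,p_a}$. We call $(a,i)$ a \emph{context}, with \emph{direction} $a$ and \emph{index} $i$.

For $v\in W$, let $\iota_a(v)\in V$ be the tensor with $v$ in position $a$ and $\zeta$ in all other positions. Let $e_1,\dots,e_w$ be the standard basis of $\FF_2^w$.

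Define ${\cal X}$ as the set of triples $(a,i,x)$, where $(a,i)$ is a context and $x\in\Hom(L_{a,i},\FF_2^w)$ satisfies
\begin{equation}
x(\iota_a(v))=u(v)\,e_a\quad\text{for all }v\in R_i.
\label{eq:constraint}
\end{equation}
Its size is $wD\,2^{wr(N^{w-1}-1)}$, a power of two.

The basic compressor $\Gamma$ has a uniform seed $s\in\FF_D^w$. Its realization is
\begin{equation}
\gamma_s(a,i,x)=(p,\ x|_{L_p}),
\end{equation}
where $p$ is the unique point of the line $s+\FF_D\cdot(1,\dots,1)$ with $p_a=i$. Using fixed bases of the $R_i$, we regard the output as a bit string of fixed length.

The classical behavior of $\Gamma$ is described by the next lemma, which is proved in Appendix \ref{app:agreement}.

\begin{Lmm}
\label{lmm:agreement}
$\Gamma$ is $(k,2,14w^3\delta^{1/3})$-lossless.
\end{Lmm}

\subsection{The quantum side information}

\begin{Lmm}
\label{lmm:quantum}
There are a Hilbert space $B_0$ and nonzero projectors $\Pi_{a,i,x}$ of equal rank, indexed by ${\cal X}$, such that:
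\begin{itemize}
\item[(a)] $\sum_x\Pi_{a,i,x}=\II$ for every context $(a,i)$.
\item[(b)] For $p\in\FF_D^w$ and $y\in\Hom(L_p,\FF_2^w)$, the projector
\[
\Pi_{p,y}:=\sum_{x:\,x|_{L_p}=y}\Pi_{a,p_a,x}
\]
does not depend on $a$.
\end{itemize}
\end{Lmm}

\begin{proof}
We treat each component $x_c$ of $x$ separately. Fix $c\in[w]$. Let $\Phi$ be the bilinear form on $V$ that is the tensor product of $\beta$ in position $c$ and $b$ in all other positions. On the Hilbert space with orthonormal basis $\{\ket{z'}:z'\in V\}$, define Pauli operators
\[
P(z)\ket{z'}=(-1)^{\Phi(z,z')}\ket{z+z'}.
\]
They satisfy $\Tr\,P(z)=0$ for $z\ne0$, and
\begin{equation}
P(z)P(z')=(-1)^{\Phi(z,z')}P(z+z').
\label{eq:pauli}
\end{equation}
By Lemma \ref{lmm:subspaces}(c), $\Phi$ vanishes on $L_{a,i}\times L_{a,i}$. So $P$ is a representation of each additive group $L_{a,i}$.

Let $V'=\sum_{a\ne c}\iota_a(W)$ and $V_0=V'+\iota_c(W)$. Elements of $V'$ have $\zeta$ in position $c$, so $\Phi$ vanishes when either argument lies in $V'$. By Lemma \ref{lmm:subspaces}(d) and the symmetry of $\beta$, we also have $\Phi(\iota_c(v),\cdot)=\Phi(\cdot,\iota_c(v))$. Hence, for $z\in V_0$, the operator $P(z)$ commutes with all $P(z')$.

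Define $q:V_0\to\FF_2$ by
\[
q(z+\iota_c(v))=b(v,v)+u(v)\qquad(z\in V',\ v\in W).
\]
This is well defined. Indeed, $V'\cap\iota_c(W)$ is spanned by $\zeta^{\otimes w}$, and replacing $v$ by $v+\zeta$ adds $1$ to both $b(v,v)$ and $u(v)$. Since $\Phi(\iota_c(v),\iota_c(v'))=\beta(v,v')$, we have
\[
q(z+z')=q(z)+q(z')+\Phi(z,z')\qquad(z,z'\in V_0).
\]
By (\ref{eq:pauli}), $z\mapsto(-1)^{q(z)}P(z)$ is a representation of $V_0$. Therefore
\[
\Omega=\frac1{|V_0|}\sum_{z\in V_0}(-1)^{q(z)}P(z)
\]
is a projector of trace $|V|/|V_0|$ which commutes with all $P(z')$. Let $B^{(c)}$ be its range.

For a subspace $L$ of some $L_{a,i}$ and a functional $\xi$ on $L$, put
\[
\Pi^{(c)}_{L,\xi}=\Omega\cdot\frac1{|L|}\sum_{z\in L}(-1)^{\xi(z)}P(z).
\]
As $\xi$ varies, these operators form a projective measurement on $B^{(c)}$. Summing them over all $\xi$ with a given restriction to $L'\subset L$ gives the corresponding projector for $L'$. Moreover,
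\begin{equation}
\Tr\,\Pi^{(c)}_{L,\xi}=\frac{|V|}{|V_0||L|}\sum_{z\in V_0\cap L}(-1)^{q(z)+\xi(z)}.
\label{eq:rank}
\end{equation}

Choose a basis of $W$ that contains $\zeta$ and a basis of $R_i$. Both $V_0$ and $L_{a,i}$ are spanned by subsets of the product basis, and comparing these subsets gives $V_0\cap L_{a,i}=\iota_a(R_i)$. For $v\in R_i$, the value $q(\iota_a(v))$ is $u(v)$ if $a=c$, and $0$ otherwise. So for $L=L_{a,i}$, the trace (\ref{eq:rank}) is nonzero exactly when $\xi$ satisfies the $c$-th component of (\ref{eq:constraint}). Its nonzero value does not depend on $a$, $i$ or $\xi$.

The lemma follows with $B_0=\bigotimes_cB^{(c)}$ and $\Pi_{a,i,x}=\bigotimes_c\Pi^{(c)}_{L_{a,i},x_c}$.
\end{proof}

The basic state is
\begin{equation}
\rho_0=\frac1{wD}\sum_{(a,i,x)\in{\cal X}}\ket{a,i,x}\bra{a,i,x}\otimes\frac{\Pi_{a,i,x}}{\dim B_0}.
\label{eq:state}
\end{equation}
Its classical part is uniform on ${\cal X}$, because the ranks are equal.

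\begin{Lmm}
\label{lmm:entropy}
Let $\{\Pi_{\mu,x}\}_x$, $\mu\in[M]$, be projective measurements on $B$. If $X=(\mu,x)$ and $\rho^{\mu,x}=\Pi_{\mu,x}/(M\dim B)$, then $\Hmin(X|B)=\Hmax(X|B)=\log M$.
\end{Lmm}
\begin{proof}
Since $\rho^{\mu,x}\le\II/(M\dim B)$, we have $\Hmin\ge\log M$. For a projector $\Pi$ and a state $\sigma$, H\"older's inequality gives $\|\Pi\sqrt\sigma\|_1^2\le\Tr\,\Pi\cdot\Tr(\Pi\sigma)$. By the Cauchy--Schwarz inequality, $\sum_xF(\rho^{\mu,x},\sigma)\le M^{-1/2}$ for each $\mu$. Hence $\Hmax\le\log M$.
\end{proof}

\subsection{Completing the proof}

Identify ${\cal X}^t$ with $\{0,1\}^n$ by solving the linear equations (\ref{eq:constraint}). Then $n\le D^{O(w)}$. Let $\rho_{XB}=\rho_0^{\otimes t}$. By Lemma \ref{lmm:entropy}, both of its conditional entropies equal $\Delta=t\log(wD)$.

\subsubsection{The function}
Let $G_1$ apply $\Gamma$ to all $t$ coordinates with a common seed. By Lemma \ref{lmm:agreement}, Lemma \ref{lmm:closure}(a) and (\ref{eq:delta}), it is $(k,2^t,\varepsilon/4)$-lossless.

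Let $H$ be the almost universal$_2$ function of Appendix \ref{app:lossless} with
\[
j=t+3+\lceil\log(1/\varepsilon)\rceil
\]
output bits. By Lemma \ref{lmm:closure}(b), the pair $(G_1,H)$ is $(k,\varepsilon/2)$-lossless.

Finally, let $G=H'\circ(G_1,H)$, where $H'$ is an independent $(k,\varepsilon/2)$-lossless function. By Lemma \ref{lmm:closure}(c), $G$ is $(k,\varepsilon)$-lossless. For $H'$ we may take the almost universal$_2$ function with $k+\lceil\log(1/\varepsilon)\rceil+2$ output bits. Taking instead the condenser of Ref.~\cite{GUV09}, Theorem 3.5, gives the variant with a short seed. All steps are explicit.

\subsubsection{Failure of decoding}
Fix the seeds. In one copy, consider the event that the direction is $a$ and the output of $\gamma_s$ is $(p,y)$, with $p$ on the line through $s$. By Lemma \ref{lmm:quantum}(b), the corresponding sub-normalized state of $B_0$ is
\begin{equation}
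\frac{\Pi_{p,y}}{wD\dim B_0},
\label{eq:cellstate}
\end{equation}
which does not depend on $a$. Thus the $t$ directions are uniform and independent of $(g_1(X),B)$. No decoder with these data succeeds with probability above $w^{-t}$.

The $j$ additional bits increase the success probability by a factor of at most $2^j$, since a decoder could guess them. Applying $H'$ cannot increase it. As $2^j\le2^t\cdot16/\varepsilon$, we obtain (\ref{eq:success}).

\subsubsection{Loss of entropy}
Summing (\ref{eq:cellstate}) over $a$ and using Lemma \ref{lmm:entropy} gives $\Hmax(g_1(X)|B)=t\log D$. Appending $j$ classical bits increases the max-entropy by at most $j$, and applying a function does not increase it \cite{TomamichelPhD}. Hence
\[
\Hmax(g(X)|B)\le t\log D+j\le\Delta-\lambda .
\]
This proves (\ref{eq:loss}) and Theorem \ref{thm:general}. \hfill$\square$

\subsection{Proof of Corollary \ref{crl:PA}}
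\label{app:linear}

Use the parameters of Theorem \ref{thm:main}. Encode ${\cal X}$ in the space
\[
\bigoplus_{(a,i)}\big(\FF_2\oplus\Hom(L_{a,i},\FF_2^w)\big)
\]
by placing $(1,x)$ in the summand $(a,i)$ and zero in the others. Then $\gamma_s$ is the restriction of a linear map. On the summand $(a,i)$, this map sends $(\kappa,x)$ to $(\kappa p,x|_{L_p})$, where $p$ is determined by $s$, $a$ and $i$.

Apply $H$ to the encoded string, and take for $H'$ the linear almost universal$_2$ function. Add $m$ input coordinates, equal to zero on all encoded strings, and add their values to the output. The resulting $G$ is linear and surjective, and its input has ${\rm poly}(k)$ bits. Let ${\cal S}$ be the set of encoded strings.

The preceding proof shows that $G$ is $(k,\varepsilon)$-lossless on ${\cal S}$, and that decoding of the encoded state fails with probability at least $1-\varepsilon$. Let $F$ be the dual of $G$. The corollary follows from (\ref{eq:classical}), (\ref{eq:duality}) and (\ref{eq:uncertainty}). \hfill$\square$

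\section{Proof of Lemma \ref{lmm:agreement}}
\label{app:agreement}

Fix $S\subset{\cal X}$ with $|S|\le2^k$, and put $\eta=\delta^{1/3}$. By (\ref{eq:delta}), $\eta\le1/3$. Let $S_{a,i}$ be the part of $S$ with context $(a,i)$, and let $S_a=\bigcup_iS_{a,i}$. We use the same letter for an element of $S$ and for its linear map.

We will repeatedly use the following consequence of Lemma \ref{lmm:subspaces}(a) and Lemma \ref{lmm:closure}(c),(d), obtained by absorbing the other tensor factors into $U$.

\smallskip
$(*)$ \emph{Let $S'$ be a set of at most $2^k$ linear maps from $L_p$ to $\FF_2^w$. Restrict $j$ further factors from $W$ to $R_i$, with independent uniform indices. Then on average at most $2j\delta|S'|$ elements of $S'$ have the same restriction as another element.}

\subsection{The consistency graph}

Let $a\ne a'$. Two elements $x\in S_{a,i}$ and $x'\in S_{a',i'}$ are \emph{consistent} if they agree on $L_{a,i}\cap L_{a',i'}$. We say that $x$ is \emph{separated by} $(a',i')$ if no other element of $S_{a,i}$ agrees with $x$ on this space.

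Join $x$ and $x'$ by an edge, written $x\sim x'$, if they are consistent and each is separated by the context of the other. There are no edges within a direction. Each vertex has at most one neighbor in each context, and hence at most $D$ neighbors in each direction.

\begin{Lmm}
\label{lmm:exception}
Let $a,a'$ be distinct elements of $J\subset[w]$. Consider the pairs $(x,p)$, with $p\in\FF_D^J$ and $x\in S_{a,p_a}$, for which some $x'\in S_{a,p_a}\cup S_{a',p_{a'}}$ satisfies
\[
x'\ne x,\qquad x'\not\sim x,\qquad x'|_{L_p}=x|_{L_p}.
\]
There are at most $2(|J|-1)\delta D^{|J|-1}|S|$ such pairs.
\end{Lmm}
\begin{proof}
Write $L=L_{a,p_a}\cap L_{a',p_{a'}}$. There are three cases.

(i) $x$ is not separated by $(a',p_{a'})$. By $(*)$, this accounts for at most $2\delta D^{|J|-1}|S_a|$ pairs.

(ii) $x$ is separated, and $x'$ agrees with $x$ on $L$. Then $x'$ has direction $a'$ and is consistent with $x$. Since $x'\not\sim x$, it is not separated by $(a,p_a)$. The pair $(x',p)$ determines $x$, because $x$ is separated. By $(*)$, this accounts for at most $2\delta D^{|J|-1}|S_{a'}|$ pairs.

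(iii) $x$ is separated, and $x'$ differs from $x$ on $L$. Fix $p_a$ and $p_{a'}$, and apply $(*)$ to the set of restrictions to $L$ of the elements of $S_{a,p_a}\cup S_{a',p_{a'}}$. Distinct separated $x$ have distinct restrictions. So there are at most
\[
2(|J|-2)\delta D^{|J|-2}\big(|S_{a,p_a}|+|S_{a',p_{a'}}|\big)
\]
such pairs. Summing over $p_a$ and $p_{a'}$ gives at most $2(|J|-2)\delta D^{|J|-1}|S|$.

Adding the three bounds proves the lemma.
\end{proof}

\subsection{The graph has few triangles}

\begin{Lmm}
\label{lmm:triangles}
For any three directions, there are at most $67\eta D^2|S|$ triangles with one vertex in each of them.
\end{Lmm}
\begin{proof}
Call the directions $1,2,3$, and ignore all others. An \emph{open wedge} with center $y$ is a path $x\sim y\sim z$ through all three directions such that $x\not\sim z$. We do not distinguish a path from its reverse.

In an open wedge, $x$ and $z$ agree on $L_p$, where $p$ is the triple of indices. Also, $(x,p)$ determines $y$ and then $z$. By Lemma \ref{lmm:exception} with $|J|=3$, there are at most $4\delta D^2|S|$ open wedges with center in a given direction.

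Call a vertex of direction $1$ or $2$ \emph{bad} if it is the center of more than $\eta^2D^2/8$ open wedges. There are at most $64\eta|S|$ bad vertices. Consider the triangles $(x_1,x_2,x_3)$ with one of the following properties.
\begin{itemize}
\item $x_1$ or $x_2$ is bad.
\item $x_1$ has fewer than $\eta D$ neighbors in direction $2$.
\item $x_2$ has fewer than $\eta D$ neighbors in direction $1$.
\item $x_1$ and $x_2$ have fewer than $\eta D$ common neighbors.
\end{itemize}
A vertex lies in at most $D^2$ triangles, and an edge in at most $D$. So the first property accounts for at most $64\eta D^2|S|$ triangles, and each of the others for at most $\eta D^2|S|$. We show that no other triangle exists.

Suppose that $(x_1,x_2,x_3)$ has none of these properties. Since $\eta/4>2\delta$, Lemma \ref{lmm:subspaces}(b) shows that the $R_i$ span $W$ whenever $i$ ranges over at least $\eta D/4$ indices.

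\emph{Step 1: Two consistent families.}
Let $A_3$ be the set of common neighbors of $x_1$ and $x_2$, so that $|A_3|\ge\eta D$. Let $A_1$ be the set of neighbors of $x_2$ in direction $1$ that are adjacent to at least three quarters of $A_3$. Each of the other neighbors of $x_2$ in direction $1$ gives more than $\eta D/4$ open wedges with center $x_2$. There are thus at most $\eta D/2$ of them, and $|A_1|\ge\eta D/2$. Define $A_2$ in the same way from the neighbors of $x_1$ in direction $2$. Then $|A_2|\ge\eta D/2$. Within each of $A_1,A_2,A_3$, the indices are distinct.

Any $y_1\in A_1$ and $y_2\in A_2$ have at least $\eta D/2$ common neighbors in $A_3$. If such a neighbor has index $l$, then $y_1$ and $y_2$ agree on the part of their common domain whose third factor is $R_l$. These $R_l$ span $W$. Hence every $y_1\in A_1$ is consistent with every $y_2\in A_2$.

\emph{Step 2: Gluing.}
Write $y_1^i$ for the element of $A_1$ with index $i$. We claim that there is a linear map $T:V\to\FF_2^w$ that extends every $y_1^i$.

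The domains $R_i\otimes W^{\otimes(w-1)}$ of these maps span $V$. The kernel of the sum map from their direct sum to $V$ is the tensor product of $\ker(\bigoplus_iR_i\to W)$ with $W^{\otimes(w-1)}$. So it suffices to show that
\[
\sum_iy_1^i(v_i\otimes z)=0
\]
whenever $v_i\in R_i$, $\sum_iv_i=0$ and $z\in W^{\otimes(w-1)}$. Suppose that $z\in R_j\otimes W^{\otimes(w-2)}$, where $j$ is the index of some $y_2\in A_2$. By Step 1, the sum equals $y_2(\sum_iv_i\otimes z)=0$. Such $z$ span $W^{\otimes(w-1)}$, which proves the claim.

\emph{Step 3: Extension to the third direction.}
At least three quarters of the pairs in $A_1\times A_3$ are edges. So at least half of the $y_3\in A_3$ are adjacent to at least half of $A_1$. Such a $y_3$ agrees with $T$ on the part of its domain whose first factor is $R_i$, for at least $\eta D/4$ indices $i$. These $R_i$ span $W$, so $T$ extends $y_3$. Thus $T$ extends at least $\eta D/2$ elements of $A_3$.

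\emph{Step 4: Contradiction.}
For both $a=1$ and $a=3$, the constraint (\ref{eq:constraint}) now gives $T(\iota_a(v))=u(v)e_a$ on a family of $R_i$ that spans $W$. By linearity this holds for $v=\zeta$. Therefore
\[
e_1=T(\zeta^{\otimes w})=e_3,
\]
which is impossible.
\end{proof}

\subsection{Counting collisions}

For $p\in\FF_D^w$ and $y\in\Hom(L_p,\FF_2^w)$, define the \emph{cell} $(p,y)$ as the set of $x\in\bigcup_aS_{a,p_a}$ with $x|_{L_p}=y$. Let $n(p,y)$ be its size. A given $p$ lies on the line through the seed with probability $D^{1-w}$. Hence
\begin{align}
&{\rm E}_\Gamma\sum_{p,y}\big(|S\cap\Gamma^{-1}(p,y)|-2\big)_+\nonumber\\
&\qquad=D^{1-w}\sum_{p,y}\big(n(p,y)-2\big)_+ .
\label{eq:cells}
\end{align}

Call an element of a cell \emph{regular} if it is adjacent to all other elements of that cell. If a cell has $n$ elements, of which $n'$ are regular, then
\[
(n-2)_+\le(n-n')+\binom{n'}3 .
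\]
Apply Lemma \ref{lmm:exception} with $J=[w]$ and all ordered pairs $(a,a')$. It shows that the sum of $n-n'$ over all cells is at most $2w^3\delta D^{w-1}|S|$.

Any three regular elements of a cell form a triangle, and a triangle lies in at most $D^{w-3}$ cells. By Lemma \ref{lmm:triangles}, the sum of $\binom{n'}3$ over all cells is at most $67\binom w3\eta D^{w-1}|S|$.

So (\ref{eq:cells}) is at most $(2w^3\delta+12w^3\eta)|S|\le14w^3\eta|S|$. This proves Lemma \ref{lmm:agreement}. \hfill$\square$

\section{Proof of Theorem \ref{thm:lifting}}
\label{app:lifting}

Let $\ket{\psi_x}_{BE}$ purify $\rho^x$. Let $\omega$ be the marginal on $AE$ of $\sum_x\ket x_A\ket{\psi_x}_{BE}$. Put $\Lambda_x=\ket x\bra x_A\otimes\II_E$ and $\Lambda_S=\sum_{x\in S}\Lambda_x$, and define
\[
\omega_0=\sum_x\Lambda_x\omega\Lambda_x,\qquad
\omega_g=\sum_y\Lambda_{g^{-1}(y)}\,\omega\,\Lambda_{g^{-1}(y)}.
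\]
These two states are purified, respectively, by
\begin{align*}
\ket{\Psi_0}&=\sum_x\ket x_X\ket x_A\ket{\psi_x}_{BE},\\
\ket{\Psi_g}&=\sum_x\ket{g(x)}_Y\ket x_A\ket{\psi_x}_{BE}.
\end{align*}

\subsection{Reduction to a moment bound}

By Uhlmann's theorem, some isometry from $YB$ to $XB$ maps $\ket{\Psi_g}$ to a state whose overlap with $\ket{\Psi_0}$ is $F(\omega_g,\omega_0)$. A decoder that applies this isometry and measures $X$ succeeds with probability at least $F(\omega_g,\omega_0)^2$. Since $F(\omega_g,\omega_0)\ge1-\frac12\|\omega_g-\omega_0\|_1$, we have
\begin{equation}
Q^{{\rm DC},g}\le\|\omega_g-\omega_0\|_1=\Tr(\omega O_g).
\label{eq:Og}
\end{equation}
Here $O_g=U_g-\sum_x\Lambda_xU_g\Lambda_x$, and $U_g$ is the sign of $\omega_g-\omega_0$. The operator $O_g$ is Hermitian with $\|O_g\|\le2$. Moreover, $\Lambda_{x'}O_g\Lambda_x=0$ unless $x\ne x'$ and $g(x)=g(x')$. Put $O={\rm E}_G\,O_G$.

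By the duality of the min- and max-entropies \cite{KRS09}, the marginal of $\ket{\Psi_0}$ on $XAE$ is at most $2^\Delta\,\II_X\otimes\tau_{AE}$ for some state $\tau$. Compressing this inequality with the isometry $\ket x_A\mapsto\ket x_X\ket x_A$ gives
\[
\omega\le2^\Delta\sum_x\Lambda_x\tau\Lambda_x .
\]
With (\ref{eq:Og}) and Jensen's inequality, we obtain for every integer $h\ge1$
\begin{equation}
\big({\rm E}_G\,Q^{{\rm DC},G}\big)^{2h}\le\Tr(\omega O^{2h})\le2^\Delta\max_{x,\phi}\|O^h\phi\|^2,
\label{eq:moment}
\end{equation}
where $\phi$ ranges over the unit vectors in the range of $\Lambda_x$.

\subsection{The second moment}

For such a $\phi$, the Cauchy--Schwarz inequality and Lemma \ref{lmm:closure}(d) give
\begin{align*}
\|O\phi\|^2&\le\sum_{x'\ne x}\Pr[G(x')=G(x)]\;{\rm E}_G\|\Lambda_{x'}O_G\phi\|^2\\
&\le2\varepsilon\,{\rm E}_G\|O_G\phi\|^2\le8\varepsilon .
\end{align*}
Taking $h=1$ in (\ref{eq:moment}) proves (\ref{eq:pairwise}).

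\subsection{Higher moments}

We first show that $\|\Lambda_SO\Lambda_S\|\le4\sqrt\varepsilon$ whenever $|S|\le2^k$. Let $\chi$ be a unit vector in the range of $\Lambda_S$. The numbers $\|\Lambda_x\chi\|^2$ form a probability distribution on $S$. For each $g$, write $\chi=\chi'_g+\chi''_g$, where $\chi'_g$ retains only one most probable $x$ in each set $g^{-1}(y)$. By Lemma \ref{lmm:list}, ${\rm E}_G\|\chi''_G\|^2\le\varepsilon$. Also $\langle\chi'_g,O_g\chi'_g\rangle=0$, so
\[
|\langle\chi,O_g\chi\rangle|\le|\langle\chi''_g,O_g\chi\rangle|+|\langle\chi'_g,O_g\chi''_g\rangle|\le4\|\chi''_g\|.
\]
Averaging over $g$ proves the claim.

Now fix $x$. Let $S$ be the set of points that can be reached from $x$ in $h$ steps, where each step stays inside some set $g^{-1}(y)$ and may remain at the same point. Then $|S|\le2^{h(d+c)}\le2^k$. For $\phi$ in the range of $\Lambda_x$, we have $O^h\phi=(\Lambda_SO\Lambda_S)^h\phi$. Hence $\|O^h\phi\|\le(4\sqrt\varepsilon)^h$, and (\ref{eq:moment}) gives (\ref{eq:lifting}). \hfill$\square$

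\end{document}
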